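# Critical Radii of Distributionally Robust Risk- and Chance-Constrained Optimization: A Single-Scale Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein distributionally robust constraint is safe if every decision it accepts satisfies the true constraint. We ask how large the radius must be for this to hold, given $N$ independent samples from an arbitrary distribution on a known set. For chance constraints, we answer this for every continuous constraint function on every complete separable metric space. The worst-case expected critical radius is, up to constants, $\sup_{s>0}s\sqrt{\min\{1,V(s)/N\}}$, where $V(s)$ is the number of points that the safe sets shatter with margin $s$. No entropy integral or logarithm appears. We show that no such law holds for conditional value-at-risk constraints. For those convex in the uncertainty, we find the exact order in every dimension, including a factor $\sqrt{\log N}$ in dimension four.

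## I. Introduction

An uncertain constraint $F(x,\xi)\le0$ is usually imposed in one of two ways. A *chance-constrained program* (CCP) limits the probability of a violation. A *risk-constrained program* (RCP) limits the conditional value-at-risk (CVaR) of $F(x,\xi)$. When only samples of $\xi$ are available, either requirement can be enforced over a Wasserstein ball around the empirical distribution [2]–[4].

Cherukuri and Hota [1] studied the consistency of both robust programs. They obtain convergence of the optimal values *from above* because the robust feasibility set eventually lies inside the true one. To ensure this inclusion they use one radius for both programs, large enough that the ball contains the true distribution. On a bounded subset of $\mathbb R^m$, the worst-case order of this radius is $N^{-1/\max\{2,m\}}$, with an additional factor $\sqrt{\log N}$ when $m=2$ [5], [6].

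Smaller radii often suffice. Radii of order about $N^{-1/2}$ are known for expected losses under conditions on covering numbers, Rademacher complexities or entropy integrals [7], [8]. For the 0–1 loss, still smaller radii are possible under assumptions on the density near the decision boundary [9]. These are sufficient conditions, and their complexity bounds typically add up contributions from all scales. For uniform laws of large numbers this is unavoidable in general. There, the rate $N^{-1/2}$ follows if the square root of the fat-shattering dimension is integrable [10]. It implies only that this dimension is $O(s^{-2})$ at scale $s$, and the gap between the two conditions is real [5].

We ask which property of the constraint *determines* the radius needed for the inclusion, and whether it is the same for the two programs. For chance constraints, Theorem IV.3 gives a formula with matching upper and lower bounds, in which only the worst single scale counts. In particular, the worst-case critical radius is $O(N^{-1/2})$ **if and only if** $\sup_s s^2V(s)<\infty$. For risk constraints the scales do accumulate (Theorem III.4). On the unit ball of $\mathbb R^m$ we obtain the following exact orders.

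| | $F$ Lipschitz in $\xi$ | $F$ convex and Lipschitz in $\xi$ |
|---|---|---|
| Risk | $N^{-1/\max\{2,m\}}$, times $\sqrt{\log N}$ if $m=2$ | $N^{-2/\max\{4,m\}}$, times $\sqrt{\log N}$ if $m=4$ |
| Chance | $N^{-1/\max\{2,m\}}$ | $N^{-2/\max\{4,m-1\}}$ |

The first entry follows quickly from known results, as do the others away from their critical dimensions. To our knowledge, the general formula and the other three critical cases are new.

**Notation:** We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$ and $\mathbb Qf=\int f\,d\mathbb Q$. The closed Euclidean unit ball is $\mathbb B$. The letter $C$ denotes absolute constants that may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $m$ and the risk level $\alpha\in(0,1)$. Throughout, $N\ge2$.

## II. Technical Preliminaries

*1) Ambiguity sets and critical radii:* Let $(\Xi,d)$ be a complete separable metric space. The distribution $\mathbb P$ is known only to be supported on a closed set $\Xi_0\subseteq\Xi$, and $\sup_{\mathbb P}$ ranges over all such distributions. The *Euclidean setting* is $\Xi=\mathbb R^m$ with $\Xi_0=\mathbb B$.

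Let $\widehat{\mathbb P}_N$ be the empirical distribution of independent samples $\widehat\xi_1,\dots,\widehat\xi_N$ from $\mathbb P$. Let $\mathcal M_N^\theta$ consist of the distributions on $\Xi$ within $1$-Wasserstein distance $\theta$ of $\widehat{\mathbb P}_N$.

A radius $\theta>0$ is *safe* for a given sample if every decision satisfying the robust constraint also satisfies the true one. The *critical radius* is the infimum of the safe radii. It depends on $F$ only through the family of functions $F(x,\cdot)$, so we define it in the same way for any family of continuous functions.

*2) Partial concepts:* A *partial concept* on a set $\Omega$ is a map $h$ from a subset $\operatorname{dom}h\subseteq\Omega$ to $\{0,1\}$. A class of partial concepts *shatters* a finite set if every labelling of that set is the restriction of some member. Its *VC dimension* is the supremum of the sizes of shattered sets [11].

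*3) A moment bound:* Let $Z$ be a sum of independent centered variables bounded by $1$, with variance $\sigma^2>0$. Then $\mathbb EZ^4\le3\sigma^4+\sigma^2$, and Hölder's inequality gives
$$2\,\mathbb EZ_+=\mathbb E|Z|\ge\sigma/\sqrt{3+\sigma^{-2}}.\tag{1}$$

## III. Distributionally robust risk-constrained programs and their critical radius

This section uses the Euclidean setting. The distributionally robust RCP is
$$\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad\sup_{\mathbb Q\in\mathcal M_N^\theta}\operatorname{CVaR}^{\mathbb Q}_\alpha(F(x,\cdot))\le0,$$
where
$$\operatorname{CVaR}_\alpha^{\mathbb Q}(f)=\min_t\Big\{t+\frac{\mathbb Q(f-t)_+}{\alpha}\Big\}=\max_{0\le\nu\le\mathbb Q,\ \nu(\Xi)=\alpha}\frac{\nu f}{\alpha}.\tag{2}$$
The true RCP has $\{\mathbb P\}$ in place of $\mathcal M_N^\theta$.

Let $\mathcal F$ be either the family of all Lipschitz functions or that of all convex Lipschitz functions, and let $\theta_N^{\rm RCP}$ be its critical radius. Let $\mathcal F_1$ consist of the $1$-Lipschitz members vanishing at the origin, and set
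$$\Delta_N(\mathbb P)=\mathbb E\sup_{f\in\mathcal F_1}(\mathbb P-\widehat{\mathbb P}_N)f.$$

**Lemma III.1** *(Reduction to expectations):* For both families:

1. $\mathbb E\theta_N^{\rm RCP}\le\Delta_N(\mathbb P)$;
2. $\theta_N^{\rm RCP}\ge(\mathbb P-\widehat{\mathbb P}_N)g$ for every nonnegative $1$-Lipschitz $g\in\mathcal F$ with $\mathbb P(g>0)\le\alpha$.

*Proof.* Let $\theta>\sup_{f\in\mathcal F_1}(\mathbb P-\widehat{\mathbb P}_N)f$. For the first family, Kantorovich duality gives $\mathbb P\in\mathcal M_N^\theta$, so $\theta$ is safe.

For the second family, by scaling it suffices to consider a convex $f$ with Lipschitz constant exactly $1$. Evaluating the first formula in (2) at the empirical minimizer $t$ gives
$$\operatorname{CVaR}_\alpha^{\mathbb P}(f)\le\operatorname{CVaR}_\alpha^{\widehat{\mathbb P}_N}(f)+\theta/\alpha.$$
The worst-case CVaR is at least the right-hand side. To see this, take the optimal $\nu$ for $\widehat{\mathbb P}_N$ and a nonzero subgradient $p$ of $f$ at any point. Move mass $\eta$ from an atom of $\nu$ over a distance $\theta/\eta$ in the direction $p$. This raises $\nu f$ by at least $\theta\|p\|-O(\eta)$. Letting $\eta\to0$ and then $\|p\|\to1$ proves the first claim.

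For the second claim, $\operatorname{CVaR}^{\mathbb P}_\alpha(g)=\mathbb Pg/\alpha$. Taking $t=0$ bounds the worst-case CVaR by $b=(\widehat{\mathbb P}_Ng+\theta)/\alpha$. If $\theta<(\mathbb P-\widehat{\mathbb P}_N)g$, then $g-b$ satisfies the robust constraint and violates the true one. ∎

In the convex case, $\mathcal F_1$ has an $s$-net in the uniform norm on $\mathbb B$ with log-cardinality $\lesssim s^{-m/2}$ [12]. Dudley's entropy bound therefore gives
$$\Delta_N(\mathbb P)\lesssim\inf_{0<\eta<1}\Big\{\eta+N^{-1/2}\int_\eta^1s^{-m/4}ds\Big\}.\tag{3}$$
For $m=4$ this is of order $N^{-1/2}\log N$. The next lemma improves it for every distribution. Comparison with a Sobolev ellipsoid is a standard idea in matching theory [14]. Here it is made possible, for arbitrary points, by a Legendre transform adapted to those points.

**Lemma III.2** *(Convex functions in dimension four):* For the convex family with $m=4$, we have $\sup_{\mathbb P}\Delta_N(\mathbb P)\le C\sqrt{\log N/N}$.

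*Proof.* Let $\mathcal T\subset\mathcal F_1$ be an $N^{-1/2}$-net with $\log|\mathcal T|\le CN$. By symmetrization and comparison of random signs with Gaussians, it suffices to prove
$$\mathbb E\max_{f\in\mathcal T}\frac1{\sqrt N}\sum_i\gamma_if(z_i)\le C\sqrt{\log N}\tag{4}$$
for fixed $z_1,\dots,z_N\in\mathbb B$ and independent standard Gaussians $\gamma_i$. By continuity, we may assume that the $z_i$ are distinct.

*Step 1: An adapted transform.* By [13], there are weights $w_i$ with the following property. For each $i$, the set $B_i\subseteq[0,1]^4$ on which $i$ attains the maximum in $\psi(y)=\max_l(\langle y,z_l\rangle-w_l)$ has volume $1/N$. The function
$$\phi(z)=\max_{y\in[0,1]^4}\big(\langle y,z\rangle-\psi(y)\big)$$
is convex and $2$-Lipschitz, and $B_i\subseteq\partial\phi(z_i)$. Subtract a constant so that $\phi(0)=0$.

Let $u_f$ be the convex conjugate of $f+\phi+\frac12\|\cdot\|^2$. Its gradient is $1$-Lipschitz, and $|u_f(0)|+\|\nabla u_f(0)\|\le C$.

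*Step 2: The transform expands distances.* Choose $p_i\in\partial f(z_i)$ and put $E_i=B_i+p_i+z_i\subseteq[-2,3]^4$. For $y\in E_i$, the supremum defining $u_f(y)$ is attained at $z_i$. Hence $\nabla u_f=z_i$ on $E_i$, so these sets are disjoint. It also follows that, for any $f'\in\mathcal F_1$,
$$u_{f'}(y)-u_f(y)\ge f(z_i)-f'(z_i)\qquad(y\in E_i).$$
Square the positive parts, integrate, and add the same inequality with $f$ and $f'$ exchanged. This yields
$$\frac1N\sum_i(f(z_i)-f'(z_i))^2\le\int_{[-2,3]^4}(u_f-u_{f'})^2.\tag{5}$$

*Step 3: Gaussian comparison.* Multiply $u_f$ by a fixed smooth cutoff that equals $1$ on $[-2,3]^4$ and is supported in $(-4,4)^4$. Let $a_l(f)$, $l\in\mathbb Z^4$, be the coefficients of the product in the real orthonormal trigonometric basis of $[-4,4]^4$. Step 1 gives $\sum_l(1+\|l\|)^4a_l(f)^2\le C$.

By (5) and the Sudakov–Fernique inequality, the left side of (4) is at most $\mathbb E\max_{f\in\mathcal T}\sum_l\gamma_la_l(f)$. By Cauchy–Schwarz, the terms with $\|l\|\le N^{1/4}$ contribute at most
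$$C\Big(\sum_{\|l\|\le N^{1/4}}(1+\|l\|)^{-4}\Big)^{1/2}\le C\sqrt{\log N}.$$
For each $f$, the remaining sum has variance at most $C/N$. It therefore contributes at most $C\sqrt{\log|\mathcal T|/N}\le C$. ∎

The matching lower bound adapts the multiscale construction of [5] and is proved in the appendix.

**Lemma III.3** *(Lower bound on a cube):* Let $m\ge4$, and let $\mathbb U$ be uniform on $[0,1/m]^m$. For the convex family, $\Delta_N(\mathbb U)\gtrsim\sqrt{\log N/N}$ if $m=4$, and $\Delta_N(\mathbb U)\gtrsim N^{-2/m}$ if $m\ge5$.

**Theorem III.4** *(Critical radius of risk constraints):* For both families and every $m$, the quantity $\sup_{\mathbb P}\mathbb E\theta_N^{\rm RCP}$ has the order given in the first row of the table.

*Proof.* For the Lipschitz family, $\Delta_N(\mathbb P)$ is the expected Wasserstein distance between $\mathbb P$ and $\widehat{\mathbb P}_N$. It is at most the stated order, which $\mathbb U$ attains when $m\ge2$ [5], [6]. Together with (3) and Lemmas III.1 and III.2, this proves the upper bounds.

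Let $e$ be the first coordinate vector. Apply Lemma III.1 with $\mathbb P=(1-\alpha)\delta_{-e}+\alpha\delta_e$ and $g=\langle e,\cdot\rangle_+$. Since $\theta_N^{\rm RCP}\ge0$, inequality (1) gives a lower bound of order $N^{-1/2}$.

In the remaining cases the claimed order exceeds $N^{-1/2}$, and it suffices to treat large $N$. Take $\mathbb P=(1-\alpha)\delta_{-e}+\alpha\mathbb U$. For $f\in\mathcal F_1$, put $g=\frac13(f+1+2\langle e,\cdot\rangle)_+$. This function vanishes at $-e$, and the positive part has no effect on the cube.

Let $M$ samples fall in the cube, with empirical distribution $\widehat{\mathbb U}_M$. Lemma III.1 gives
$$3\theta_N^{\rm RCP}\ge\frac MN\sup_{f\in\mathcal F_1}(\mathbb U-\widehat{\mathbb U}_M)\big(f+2\langle e,\cdot\rangle\big)-4\Big|\frac MN-\alpha\Big|.$$
The linear term has mean zero, and the last term has mean $O(N^{-1/2})$. Also $M\ge\alpha N/2$ with probability tending to one. The lower bounds on $\Delta_M(\mathbb U)$ finish the proof. ∎

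**Remark III.5** *(Shattering does not determine this radius):* The $1$-Lipschitz functions on the disc have fat-shattering dimension of order $s^{-2}$. So do the $1$-Lipschitz affine functions on the unit ball of $\ell_2$. The first family has critical radius of order $\sqrt{\log N/N}$. The second has critical radius $O(N^{-1/2})$, by the proof of Lemma III.1 and the contraction inequality. •

## IV. Distributionally robust chance-constrained programs and their critical radius

We return to a general metric space. Let $F$ be continuous, let $X\subseteq\mathbb R^n$ be closed, and put $H(x)=\{\xi:F(x,\xi)\le0\}$. The distributionally robust CCP is
$$\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad\inf_{\mathbb Q\in\mathcal M_N^\theta}\mathbb Q(H(x))\ge1-\alpha,\tag{6}$$
and the true CCP requires $\mathbb P(H(x))\ge1-\alpha$.

Sets containing $\Xi_0$ always satisfy the true constraint, and the empty set never satisfies the robust one. We may therefore delete the former from $\{H(x):x\in X\}$ and add the latter. Call the resulting family $\mathcal K$. More generally, $\mathcal K$ may be any family of closed sets normalized in this way.

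The *depth* of $\xi$ in $K$ is $d_K(\xi)=d(\xi,\Xi\setminus K)$. For $s>0$, define a partial concept on $\Xi_0$ by
$$h_{K,s}(\xi)=1\ \text{ if }d_K(\xi)\ge s,\qquad h_{K,s}(\xi)=0\ \text{ if }\xi\notin K.$$
Let $V(s)$ be the VC dimension of $\{h_{K,s}:K\in\mathcal K\}$, and set
$$S_N=\sup_{s>0}\ s\sqrt{\min\{1,V(s)/N\}},\qquad D=\sup_{K\in\mathcal K,\ \xi\in\Xi_0}d_K(\xi).$$
Since $\emptyset\in\mathcal K$, we have $V(s)\ge1$ whenever some point of $\Xi_0$ has depth at least $s$ in some $K\in\mathcal K$.

The following reformulation is due to [3], [4]. We include its short proof for general metrics.

**Lemma IV.1** *(Reformulation by depth):* Let $K\ne\Xi$ be closed and let $\theta>0$. Then $\inf_{\mathbb Q\in\mathcal M_N^\theta}\mathbb Q(K)\ge1-\alpha$ if and only if
$$T_N(K):=\int_0^\infty\big(\widehat{\mathbb P}_N(d_K\ge s)-(1-\alpha)\big)_+ds\ \ge\ \theta.$$

*Proof.* The infimal cost of placing mass $a$ outside $K$ is $\tau(a)=\int_0^aq(u)\,du$, where $q$ is the empirical quantile function of $d_K$. By Fubini's theorem, $\tau(\alpha)=T_N(K)$. If $\tau(\alpha)<\theta$, then $\tau(a)<\theta$ for some $a>\alpha$. If $\tau(\alpha)\ge\theta>0$, then $\tau(a)>\theta$ for all $a>\alpha$. ∎

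The critical radius is consequently
$$\theta_N^{\rm CCP}=\sup\{T_N(K):K\in\mathcal K,\ \mathbb P(K)<1-\alpha\}.\tag{7}$$
Each $T_N(K)$ is continuous in the sample. By separability, the supremum can be restricted to a countable subfamily, so no measurability assumption is needed.

We also need the next lemma, which is proved in the appendix. It uses boosting [16] of the one-inclusion predictor, as in [11], to build a random cover in the spirit of [15].

**Lemma IV.2** *(Random covers):* Let $\mathcal H$ be a class of partial concepts on a set $\Omega$ of size $2N$, with VC dimension at most an integer $v\ge1$. For each integer $k\ge1$, there is a distribution $\pi$ on the subsets of $\Omega$ such that
$$\pi\big\{A:\ |\{\omega\in I:\mathbf 1_A(\omega)\ne h(\omega)\}|\le4^{-k}N\big\}\ge e^{-Cvk^2}$$
for all $h\in\mathcal H$ and all $I\subseteq\operatorname{dom}h$ with $|I|\ge N$.

We can now state the main result.

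**Theorem IV.3** *(Single-scale law):* There are an absolute constant $C$ and a constant $\kappa_\alpha>0$, depending only on $\alpha$, such that for all $\Xi$, $\Xi_0$, $\mathcal K$ and $N$,
$$\kappa_\alpha S_N\ \le\ \sup_{\mathbb P}\mathbb E\,\theta_N^{\rm CCP}\ \le\ C\,S_N.$$
In particular, the middle term is $O(N^{-1/2})$ if and only if $\sup_{s>0}s^2V(s)<\infty$. It tends to zero if and only if $D<\infty$ and $V(s)<\infty$ for every $s>0$.

*Proof.* Steps 1–4 prove the upper bound. The idea is that a wrongly accepted set forces its approximations at neighboring scales to be nearly equal, so that the scales cannot contribute independently.

If $S_N=0$, all depths vanish on $\Xi_0$ and $\theta_N^{\rm CCP}=0$. We may thus assume $0<S_N<\infty$.

*Step 1: Symmetrization.* Put $s_j=2^jS_N$ and $j^*=\lfloor\log_4N\rfloor$. The definition of $S_N$ gives
$$V(s_j)\le N4^{-j}\qquad(j\ge1).\tag{8}$$
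In particular, no point of $\Xi_0$ has depth $s_j$ or more when $j>j^*$. So $\mathbb P(K)<1-\alpha$ implies
$$T_N(K)\le2S_N+S_N\sum_{j=1}^{j^*}2^j\big(\widehat{\mathbb P}_N(d_K\ge s_j)-\mathbb P(K)\big)_+.$$
Take the supremum over $K$ and the expectation. By Jensen's inequality, the bound can only increase if $\mathbb P(K)$ is replaced by the frequency of $K$ in an independent second sample. Exchanging the $i$th points of the two samples at random preserves their joint law.

We may therefore fix points $z_\omega\in\Xi_0$ indexed by $\Omega=[N]\times\{\pm1\}$, and let the first sample be indexed by $\Sigma=\{(i,\varepsilon_i):i\in[N]\}$, where the $\varepsilon_i$ are independent fair signs. Write $\mu(A)=|A|/N$ and
$$\delta_j(K)=\mu\{\omega\in\Sigma:d_K(z_\omega)\ge s_j\}-\mu\{\omega\notin\Sigma:z_\omega\in K\}.$$
It remains to show that
$$\mathbb E\max_{K\in\mathcal K}\sum_{j=1}^{j^*}2^j\delta_j(K)_+\le C.\tag{9}$$

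The sum takes finitely many values, so we can choose a maximizer $K$ for each $\Sigma$. The numbers $\delta_j=\delta_j(K)$ are nonincreasing. Let $r\le j^*$ be the last index with $\delta_r>0$, and put $r=0$ if there is none. The sets
$$I_j=\{\omega\in\Sigma:d_K(z_\omega)\ge s_j\}\cup\{\omega\notin\Sigma:z_\omega\notin K\}$$
decrease with $j$, and $\mu(I_j)=1+\delta_j$.

*Step 2: Approximating sets.* For $A\subseteq\Omega$, define
$$Y(A)=\mu(A\cap\Sigma)-\mu(A\setminus\Sigma),\qquad G(A)=\Omega\setminus(A\triangle\Sigma).$$
Then $\mu(G(A))=1+Y(A)$ and $G(A)\triangle G(A')=A\triangle A'$.

For $1\le k\le j\le j^*$, let $\pi_{j,k}$ be the distribution that Lemma IV.2 assigns to the class $\{\omega\mapsto h_{K',s_j}(z_\omega):K'\in\mathcal K\}$. By (8), we can take $v=\lfloor N4^{-j}\rfloor$. These distributions do not depend on $\Sigma$.

On $I_j$, the concept associated with $K$ equals $\mathbf 1_\Sigma$, and $|I_j|>N$ for $j\le r$. Given $\Sigma$, draw independent sets $A_{j,k}$ from $\pi_{j,k}$, conditioned when $j\le r$ on the event
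$$\mu\big(I_j\setminus G(A_{j,k})\big)\le4^{-k}.\tag{10}$$
By the lemma, the law of $A_{j,k}$ given $\Sigma$ has density at most $e^{C\Lambda_{j,k}}$ with respect to $\pi_{j,k}$, where $\Lambda_{j,k}=k^2N4^{-j}$. Comparing the masses of the two sets in (10) gives
$$\delta_j\le Y(A_{j,j})+4^{-j}\qquad(j\le r).\tag{11}$$

*Step 3: A uniform bound on increments.* The *successor* of $A_{j,k}$ is $A_{j,k+1}$ if $k<j$, and $A_{j+1,j+1}$ if $k=j<j^*$. The value of $\Lambda$ at the successor is at most $4\Lambda_{j,k}$.

Let $\Gamma\ge1$ be the least number such that
$$|Y(A_{j,k})-Y(A')|\le k2^{-j}\sqrt{\Gamma\,\mu(A_{j,k}\triangle A')}\tag{12}$$
for all $j,k$, whenever $A'$ is empty or is the successor of $A_{j,k}$.

For fixed sets $A$ and $A'$, Hoeffding's inequality gives
$$\Pr\big(N|Y(A)-Y(A')|^2>u\,\mu(A\triangle A')\big)\le2e^{-u/4}.$$
Take $u=\lambda\Lambda_{j,k}$, and apply the density bounds of Step 2 and a union bound. This yields
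$$\Pr(\Gamma>\lambda)\le4\sum_{j,k}e^{-(\lambda/4-C)\Lambda_{j,k}}.$$
Since $\Lambda_{j,k}\ge k^24^{j^*-j}$, the right side is at most $Ce^{-\lambda/8}$ once $\lambda$ exceeds an absolute constant. Hence $\mathbb E\Gamma\le C$.

*Step 4: Neighboring approximations nearly coincide.* Taking $A'=\emptyset$ in (12) gives
$$|Y(A_{j,k})|\le\sqrt{2\Gamma}\,k2^{-j}.\tag{13}$$
Let $A=A_{j,k}$ have successor $A'=A_{j',k+1}$ with $j'\le r$. Since $I_{j'}\subseteq I_j$ and $\mu(I_{j'})>1$, inequality (10) gives
$$\mu(G(A)\triangle I_{j'})=\mu(G(A))-\mu(I_{j'})+2\mu(I_{j'}\setminus G(A))\le Y(A)+2\cdot4^{-k}.$$
The same holds with $A'$ in place of $A$. By the triangle inequality, (13) and $k\le j$,
$$\mu(A\triangle A')\le C\sqrt\Gamma\,k2^{-k}.$$
Substituting this back into (12), we obtain
$$|Y(A)-Y(A')|\le C\Gamma\,k^{3/2}2^{-k/2}\,2^{-j}.\tag{14}$$

For $j\le r$, follow the path
$$A_{r,1},\ A_{r,2},\ \dots,\ A_{r,r},\ A_{r-1,r-1},\ \dots,\ A_{j,j}.$$
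Use (13) at its start and (14) on each link. Together with (11), this gives
$$\delta_j\le4^{-j}+C\Gamma\big(2^{-r}+j^{3/2}2^{-3j/2}\big).$$
Therefore $\sum_{j\le r}2^j\delta_j\le C\Gamma$, which proves (9).

*Step 5: Lower bound.* Fix $s$ with $v=\min\{V(s),N\}\ge1$, and let $p<1-\alpha$ be close to $1-\alpha$. We use the inequality
$$T_N(K)\ge s\big(\widehat{\mathbb P}_N(d_K\ge s)-(1-\alpha)\big)_+.$$

Suppose that $v\le3$. Choose $K\in\mathcal K$ and $z,z'\in\Xi_0$ with $d_K(z)\ge s$ and $z'\notin K$. Take $\mathbb P=p\delta_z+(1-p)\delta_{z'}$. Letting $p\uparrow1-\alpha$ and using (1) gives $\sup_{\mathbb P}\mathbb E\theta_N^{\rm CCP}\ge\kappa_\alpha s\sqrt{v/N}$.

Suppose that $v\ge4$. Put $b=\min\{\alpha,1-\alpha\}$ and $q=\lfloor v/2\rfloor-1\ge v/5$. From a shattered set, select two points $z,z'$ and $q$ further pairs. Give mass $p-b/2$ to $z$, mass $1-p-b/2$ to $z'$, and mass $b/(2q)$ to each paired point.

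After sampling, choose $K$ in which $z$ and the more frequent point of each pair have depth at least $s$, and which excludes the other selected points. Then $\mathbb P(K)=p$ and
$$\mathbb E\,\widehat{\mathbb P}_N(d_K\ge s)=p+\frac q{2N}\mathbb E|Z|,$$
where $Z$ is the difference of the counts in one pair. Its variance is $Nb/q\ge b$. By (1), the last term is at least $\kappa_\alpha\sqrt{v/N}$, after decreasing $\kappa_\alpha$ if necessary. Let $p\uparrow1-\alpha$ and take the supremum over $s$.

*Step 6: The two equivalences.* The sequence $\sqrt NS_N$ increases to $\sup_ss\sqrt{V(s)}$, which gives the first. For the second, note that for every $\eta>0$,
$$D/\sqrt N\le S_N\le\max\{\eta,\ D\sqrt{V(\eta)/N}\},$$
and that $V(s)=\infty$ forces $S_N\ge s$. ∎

The theorem removes the need for the ball to contain $\mathbb P$ in the consistency analysis of [1, Section IV].

**Corollary IV.4** *(Finite-sample guarantee and consistency):* Suppose that $S_N\to0$. For every $\mathbb P$, every $M\ge2$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,
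$$\sup_{N\ge M}\theta_N^{\rm CCP}\le CS_M+D\sqrt{\frac{\log(1/\beta)}{2M}}.\tag{15}$$
Suppose also that $\mathbb P(\operatorname{bd}H(x))=0$ for all $x\in X$, and that some optimizer of the CCP lies in the closure of $\{x\in X:\mathbb P(H(x))>1-\alpha\}$. Use radii $\epsilon_N\to0$ in (6) such that, for large $N$,
$$\epsilon_N>C\big(S_N+D\sqrt{\log\log N/N}\big).$$
Then, almost surely:

1. every feasible point of (6) is feasible for the CCP for all large $N$;
2. the optimal values of (6) converge from above to that of the CCP;
3. every accumulation point of optimizers of (6) solves the CCP.

*Proof.* By (7), $\theta_N^{\rm CCP}$ is a convex function of $\widehat{\mathbb P}_N$. Since $\widehat{\mathbb P}_{N+1}$ is the average of its leave-one-out versions, $\theta_N^{\rm CCP}$ is a reverse submartingale, an observation we take from [18].

Changing one sample changes $\theta_M^{\rm CCP}$ by at most $D/M$. Doob's inequality and the bounded-differences bound on the moment generating function give
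$$\Pr\Big(\sup_{N\ge M}\theta_N^{\rm CCP}>\mathbb E\theta_M^{\rm CCP}+u\Big)\le e^{-2Mu^2/D^2}.$$
This proves (15). Now take $M=2^l$ and $\beta=l^{-2}$, and note that $S_M\le\sqrt2S_N$ for $M\le N\le2M$. The Borel–Cantelli lemma gives the first statement.

If $\mathbb P(H(x))>1-\alpha$ and $H(x)\ne\Xi$, the boundary assumption gives $\mathbb P(d_{H(x)}\ge s)>1-\alpha$ for some $s>0$. Then $\liminf_NT_N(H(x))>0$ almost surely, so $x$ is eventually feasible for (6). If $H(x)=\Xi$, it is always feasible. Applying this to a sequence of such points converging to an optimizer proves the second statement. The third follows because the feasibility set of the CCP is closed, by Fatou's lemma. ∎

**Corollary IV.5** *(Three families of safe sets):* In the Euclidean setting, $\sup_{\mathbb P}\mathbb E\theta_N^{\rm CCP}$ is

1. $\asymp N^{-1/\max\{2,m\}}$ for all closed sets;
2. $\asymp N^{-2/\max\{4,m-1\}}$ for all closed convex sets;
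3. at most $C\sqrt{q\log(2q)/N}$ for all intersections of $q$ closed halfspaces, whatever the dimension.

*Proof.* In each case $V(s)=0$ for $s>2$. Suppose that $V(s)\lesssim s^{-p}$, with a matching lower bound for small $s$. Then $S_N\asymp N^{-1/\max\{2,p\}}$. In the constructions below we always exclude one fixed point, so that $K\not\supseteq\mathbb B$.

For closed sets, shattered points are $s$-separated. Conversely, $2s$-separated points are shattered by unions of closed balls of radius $s$. Thus $p=m$.

For convex sets we use an idea of Dudley [19]. If the points $z_i$ are shattered, separation gives unit vectors $u_i$ with $\langle u_i,z_i-z_j\rangle\ge s$ for all $j\ne i$. Hence
$$\|(z_i+u_i)-(z_j+u_j)\|^2\ge4\langle u_i-u_j,z_i-z_j\rangle\ge8s.$$
The points $z_i+u_i$ lie on the boundary of $\operatorname{conv}\{z_j\}+\mathbb B$. By metric projection, this boundary is a $1$-Lipschitz image of the sphere of radius $2$. So $V(s)\lesssim s^{-(m-1)/2}$. Conversely, $2\sqrt s$-separated points $z_i$ of the unit sphere are shattered by intersections of the halfspaces $\{\langle z_i,\cdot\rangle\le1-s\}$. Thus $p=(m-1)/2$.

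In the last case, $d_K$ is the positive part of $\min_{l\le q}(b_l-\langle a_l,\cdot\rangle)$ for unit vectors $a_l$. Clipping each $b_l$ to $[-2,3]$ does not change $h_{K,s}$ for $s\le2$. On $\mathbb B$, such minima have fat-shattering dimension at most $Cq\log(2q)/s^2$ at scale $s/2$ [20]. This bounds $V(s)$. ∎

**Remark IV.6** *(Comparison with earlier techniques):* Chaining with prior distributions, as in Step 3, appears in [17]. The entropy integral loses a factor $\log N$ when $V(s)\asymp s^{-2}$, which includes closed sets in $\mathbb R^2$ and convex sets in $\mathbb R^5$. Step 4 removes this loss.

Uniform convergence of probabilities cannot replace the argument either. It holds for convex sets under log-concave densities [22], but fails for general distributions. If $\mathbb P$ is uniform on the sphere and $m\ge2$, the convex hull of the sample has empirical probability one and true probability zero. No tightening of $\alpha$ then makes the empirical constraint safe, whereas a vanishing Wasserstein radius does. •

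## V. Conclusion

For every continuous chance constraint, the distribution-free critical radius is determined up to constants by shattering at a single scale. Risk constraints obey no such law, and carry a factor $\sqrt{\log N}$ in their critical dimensions. These are worst-case results, and a particular regular distribution may allow a smaller radius. We have not optimized the constants or determined their sharp dependence on $\alpha$ as $\alpha\to0$.

## Appendix

The proof of Lemma IV.2 relies on the following result.

**Theorem A.1** *(One-inclusion prediction [21], for partial concepts [11]):* Let $\mathcal H$ be a class of partial concepts on a finite set $\Omega$, with VC dimension at most $v$. There is a map from sequences of $\ell$ labelled points to functions $\Omega\to\{0,1\}$ with the following property. Let $h\in\mathcal H$, and let $\nu$ be a distribution on $\operatorname{dom}h$. If the points are drawn independently from $\nu$ and labelled by $h$, then the output differs from $h$ on a set of expected $\nu$-measure at most $v/(\ell+1)$.

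**Proof of Lemma IV.2:** Put $\ell=8v$, and let $R\le Ck$ be the least integer with $2(0.9)^R\le4^{-k}$. Draw $R$ independent blocks, each consisting of $\ell$ independent uniform elements of $\Omega\times\{0,1\}$. Let $f_1,\dots,f_R$ be the corresponding outputs of Theorem A.1. Define $\pi$ as the law of the set on which more than half of the $f_t$ equal $1$.

Fix $h$ and $I$. After $t<R$ blocks, give $\omega\in I$ the weight $2^{-n_t(\omega)}$, where $n_t(\omega)$ counts the functions among $f_1,\dots,f_t$ that agree with $h$ at $\omega$. The normalized weights satisfy $\nu_t(\omega)\le2^t/N$. Call the next block *good* if $\nu_t(f_{t+1}\ne h)\le1/4$.

A block drawn from $\nu_t$ and labelled by $h$ is good with probability at least $1/2$, by Markov's inequality. Its law has density at most $2^{(t+2)\ell}$ with respect to the uniform law. So, given the past, a uniform block is good with probability at least $2^{-1-(R+1)\ell}$. All $R$ blocks are therefore good with probability at least $e^{-Cvk^2}$.

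Each good block multiplies the total weight by at most $5/8$. A point where the majority errs has final weight at least $2^{-R/2}$. If all blocks are good, the number of errors is thus at most $2N(5\sqrt2/8)^R\le4^{-k}N$. ∎

**Proof of Lemma III.3:** By scaling, we may let $\mathbb U$ be uniform on $[0,1]^m$. Fix a convex Lipschitz function $f_0$ equal to $\frac12\|\cdot\|^2$ near the cube. If $w$ is smooth and supported in the open cube, and $\|\nabla^2w\|\le1$ in Frobenius norm, then a fixed multiple of $f_0+w$ lies in $\mathcal F_1$. The contribution of $f_0$ has mean zero. It therefore suffices to construct a suitable sample-dependent $w$.

Fix a smooth $\zeta\ne0$ supported in the open cube. Choose it odd under the reflection that exchanges the left and right halves, and nonnegative on the right half. For a dyadic cube $Q$ of side $2^{-j}$ and lower corner $y_Q$, put $\zeta_Q=4^{-j}\zeta(2^j(\cdot-y_Q))$. Let $n_Q$ count the samples in $Q$. Let $\sigma_Q$ be the sign of the count in its left half minus that in its right half, with ties decided by fair coins.

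Let $\mathcal G_j$ record the level-$j$ cube containing each sample and the coins of earlier levels. Given $\mathcal G_j$, the sign $\sigma_Q$ is fair, and by (1),
$$\mathbb E\big[\sigma_Q(\mathbb U-\widehat{\mathbb U}_N)\zeta_Q\mid\mathcal G_j\big]\gtrsim4^{-j}\sqrt{n_Q}/N.\tag{A.1}$$
Let $L$ be the number of levels $j\ge0$ with $2^{jm}\le N$. On these levels, $\mathbb En_Q\ge1$, and Hölder's inequality gives $\mathbb E\sqrt{n_Q}\ge\sqrt{\mathbb En_Q/2}$.

For $m\ge5$, take $w=a\sum_Q\sigma_Q\zeta_Q$, where the sum is over the last level and $a>0$ is a small constant. Summing (A.1) gives the order $N^{-2/m}$.

For $m=4$, put $a=\eta/\sqrt L$ for a small constant $\eta>0$, and let $w_0=0$. Call a level-$j$ cube *active* if $\|\nabla^2w_j\|\le1/2$ throughout it, and set
$$w_{j+1}=w_j+a\sum_{Q\text{ active}}\sigma_Q\zeta_Q\qquad(0\le j<L).$$
Each $w_j$ is $\mathcal G_j$-measurable, and $\|\nabla^2w_j\|\le1$ by induction.

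At a fixed point, $\nabla^2w_j$ is a martingale with increments at most $Ca$, so its second moment is at most $C\eta^2$. Its oscillation on a level-$j$ cube is at most $Ca\sum_{i<j}2^{i-j}\le Ca$. By Chebyshev's inequality, each cube is inactive with probability at most $C\eta^2$. For small $\eta$, Cauchy–Schwarz then gives
$$\mathbb E\big[\mathbf 1_{\{Q\text{ active}\}}\sqrt{n_Q}\big]\ge(2^{-1/2}-C\eta)\sqrt{\mathbb En_Q}\gtrsim4^{-j}\sqrt N.$$
There are $16^j$ cubes at level $j$. By (A.1), each level contributes $\gtrsim a/\sqrt N$ to $\mathbb E(\mathbb U-\widehat{\mathbb U}_N)w_L$. The total is $\gtrsim\sqrt{L/N}\asymp\sqrt{\log N/N}$. ∎
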